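# Modeling Smooth Geodesic Distances by Local Metrics: The Dimension-Free Exponent Is Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local metric learning describes a nonlinear distance by cutting the feature space into $K$ convex cells and giving each cell its own Mahalanobis matrix. How large must $K$ be? We measure distances in the model by shortest paths and ask for additive error $\varepsilon$ on the unit cube of $\mathbb R^d$. Standard meshes need on the order of $\varepsilon^{-d/2}$ cells. We show that $\varepsilon^{-2-o(1)}$ cells suffice for every $C^\infty$, uniformly elliptic Riemannian metric, in every fixed dimension $d\ge3$. Conversely, for $d\ge6$, some such metrics need at least $c\,\varepsilon^{-2+8/(d+2)}$ cells, whatever convex cells and positive semi-definite matrices are used. Two is therefore the smallest exponent valid in all dimensions. The construction uses thin cells and matrices whose entries and condition numbers are not bounded. Constants depend on the dimension and on the metric.

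**Keywords:** Local metric learning, Geodesic distance, Curse of dimensionality

## 1 Introduction

Many useful distances behave like a Mahalanobis distance at small scales, with a matrix that changes from place to place. Perceptual color difference is the classical example. Perrot, Habrard, Muselet and Sebban [13] model it by clustering the RGB cube and fitting one positive semi-definite (PSD) matrix per cluster. Their generalization bound gives the statistical price of $K$ clusters. The accuracy that $K$ clusters can buy is left to experiment, and the jumps between neighboring matrices are listed as an issue for future work.

This paper studies that accuracy. In [13], a pair whose points lie in different clusters is handled by one extra global matrix. We instead connect the local metrics by shortest paths, as is usual in Riemannian metric learning [10, 11].

One expects a curse of dimensionality. A constant matrix fits a varying metric only on a small region, and many small regions are needed to fill a cube. For cells that are roughly round, this reasoning is correct and forces $K\ge c\,\varepsilon^{-d/2}$. For general convex cells it fails, because a shortest path can cross many thin cells and combine their effects. We make three contributions.

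- We construct models with $\varepsilon^{-2-(d-1)/s}$ cells, up to logarithmic factors, for every uniformly elliptic metric of class $C^s$, where $d,s\ge3$.
- For $d\ge6$, we show that a conformal metric whose length factor is strongly concave somewhere needs $c\,\varepsilon^{-2+8/(d+2)}$ cells. This covers all convex partitions, including those produced by $K$-means.
- We deduce that the worst-case exponent for smooth metrics is at most two and tends to two as $d$ grows.

These are results on expressive power, and they do not provide a learning algorithm. The cells we construct are not Voronoi cells, and the matrices can be very large. The gain over $\varepsilon^{-d/2}$ starts at $d=5$, the dimension of color combined with pixel position.

Section 2 reviews earlier work. Section 3 presents the construction and its analysis, and Section 4 the lower bound. Complete proofs are in the supplementary material.

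## 2 Related Work

### 2.1 Local metric learning

One matrix per cluster is used in [13, 15], and smoothly varying matrices with geodesic distances in [11]. Qiu and Dai [14] estimate a metric tensor from noisy distances. Kumar and Dasgupta [12] approximate smooth distances with Mahalanobis matrices attached to the points of a cover, so their count is governed by a covering number.

### 2.2 Approximation of functions and distances

The closest results concern piecewise flat manifolds. A well-shaped mesh of size $h$ reproduces Riemannian distances with error $O(h^2)$ [7, 8], which corresponds to $\varepsilon^{-d/2}$ cells. For functions, Davydov [6] showed that thin convex cells improve piecewise constant approximation to order $K^{-2/(d+1)}$, and no further. Dimension-free rates are known for sums of ridge functions [1], but these overlap, whereas cells are disjoint. We know of no earlier dimension-free exponent for local metrics.

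We borrow several ideas. Rapidly varying coefficients are known to produce distances unlike any of their values [3]. Our weighted graph adapts the construction of Burago and Ivanov [4], who use equidistributed weights on two separate lattices. We superpose the two families on one grid and let the weights vary in space. Cai et al. [5] conjecture that a single weighted grid cannot reach subpolynomial error. Our error is polylogarithmic in units of the grid step, so we prove this step in full, using the perturbed test functions of Evans [9]. Computing with products of elementary matrices is inspired by Ben-Or and Cleve [2].

## 3 Modeling a smooth distance with few local metrics

### 3.1 The model

The target is a Riemannian metric $g$ on $\mathbb R^d$, with geodesic distance $\Delta_g$. We always assume it *uniformly elliptic*: its eigenvalues lie between two positive constants.

A *model* $\mathbf M$ consists of a box $\Omega\supseteq[0,1]^d$, closed convex cells $C_1,\dots,C_K$ with disjoint nonempty interiors and union $\Omega$, and PSD matrices $M_1,\dots,M_K$. Such cells are necessarily polytopes. Write $|h|_{M}=(h^TMh)^{1/2}$.

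A *chain* is a polygonal path each of whose segments lies in a cell and is assigned to it. A segment with displacement $h$ assigned to $C_j$ costs $|h|_{M_j}$. The distance $\Delta_{\mathbf M}(x,x')$ is the infimum of the costs of chains from $x$ to $x'$. We let $K(g,\varepsilon)$ be the least number of cells in a model such that

$$|\Delta_{\mathbf M}(x,x')-\Delta_g(x,x')|\le\varepsilon\qquad\text{for all }x,x'\in[0,1]^d .$$

Constants may depend on $d$, on $g$ and on the order of smoothness $s$.

### 3.2 Construction

Shortest paths between points of the unit cube stay in a bounded set. We may therefore modify $g$ far away to make it periodic, and rescale so that the period is one. Let $N$ be a large power of two, $\eta=1/N$, $L=\log N$ and $m=d-1$. Write

$$x=(x_1,y,x_d),\qquad y\in\mathbb R^{d-2},\qquad \xi=(x_1,x_d),\qquad \bar x=(x_1,y).$$

*A network of sheets.* Let $\Gamma$ be the planar graph with vertices $(j,k)\in\mathbb Z^2$, $j+k$ even. Each square $[j,j+1]\times[k,k+1]$ contains one diagonal edge. It is *rising* if $j+k$ is even and *falling* otherwise. The network is $\mathcal N=\{x:\xi\in\eta\Gamma\}$. The edges of row $k$ form a *sheet* $\{x_d=\zeta_k(x_1)\}$, where $\zeta_k$ zigzags between $k\eta$ and $(k+1)\eta$. We use $\bar x$ as coordinates on each sheet.

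Completing the square gives positive definite quadratic forms $G_x,H_x$ and a matrix $A_x$ such that

$$g_x=G_x(d\xi)+H_x(dy+A_x\,d\xi).$$

For $t\in[0,1]$, put $f(t)=G_x(1,2t-1)^{1/2}$ and $\tilde f(t)=G_x(2t-1,1)^{1/2}$.

If $j\bmod N=\sum_i j_i2^i$ in binary, let $b_j=\sum_i j_i2^{-i-1}$. Define the thresholds $\theta_j=(b_j-\frac14)\bmod 1$ and $\tilde\theta_k=b_{k+1}$. The edge in square $(j,k)$ has weight $w=w^+$ if it is rising and $w=w^-$ if it is falling, where

$$\begin{aligned}
2w^+&=f'(\theta_j)-f'(0)+\tilde f'(\tilde\theta_k)-\tilde f'(0),\\
2w^-&=f'(1)-f'(\theta_j)+\tilde f'(1)-\tilde f'(\tilde\theta_k).
\end{aligned}\tag{1}$$

On the strip of $\mathcal N$ over this edge we use the metric

$$w(x)^2\,dx_1^2+H_x(dy+A_x\,d\xi).\tag{2}$$

Let $\Delta_{\mathcal N}$ be the infimum of the lengths of polygonal paths in $\mathcal N$.

*Simulating a sheet.* Cut a sheet into cubes $Q_c=c+[0,\eta]^m$, $c\in\eta\mathbb Z^m$. On each cube, (2) is close to $|F_c\,d\bar x|^2$ for some matrix $F_c$. We cannot afford one cell per cube, so we replace the sheet by a stack of layers, each made of parallel strips.

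The kernels of the matrices in these layers carry points up and down at no cost. The first layers shrink every cube to a tiny island. Later layers apply $F_c$ to island $c$, for all $c$ at once. A last layer measures all the islands with one common matrix. A path goes up to have its displacement measured, and comes down to pass to the next cube.

---

**Algorithm 1:** Construction of the local metrics

**input:** a periodic metric $g$ and a step $\eta$
**output:** a model with error $O(\eta L^2)$

1. Equip the network $\mathcal N$ with the metric (2).
2. For each sheet, factor $F_c$ into matrices that layers of parallel strips can apply.
3. Stack these layers into one horizontal slab per sheet.
4. Join consecutive slabs at no cost where their sheets touch.
5. Restrict to a large box.

---

*Discussion about round versus thin cells.* Thin cells cannot be avoided. Let $g=\varphi^2I$, with $\varphi$ smooth and $\nabla\varphi\ne0$ on the cube. Suppose a cell contains a small ball of radius $\rho$ lying in the cube. Then $\varepsilon\ge c\rho^2$.

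To see this, we may assume that $\varepsilon/\rho$ is small. Take $|h|$ to be a small multiple of $\rho$, and $x$ in the concentric ball of radius $\rho/2$. Nearly optimal chains from $x$ to $x+h$ cannot leave the ball, so $\Delta_{\mathbf M}(x,x+h)$ does not depend on $x$. But $\Delta_g(x,x+h)=\varphi(x)|h|+O(|h|^2)$ varies by at least $c\rho^2$. A partition with $\rho\ge cK^{-1/d}$ therefore needs $K\ge c\,\varepsilon^{-d/2}$.

### 3.3 Theoretical study

In both lemmas, $g$ is periodic and of class $C^s$, with $d,s\ge3$. The first shows that the network loses almost nothing.

**Lemma 1 (Accuracy of the network).** *The metrics (2) are uniformly elliptic and bounded in $C^s$ on each strip, uniformly in $\eta$. For $x,x'\in\mathcal N$,*

$$|\Delta_{\mathcal N}(x,x')-\Delta_g(x,x')|\le C\eta L^2(1+|x-x'|).$$

The second concerns a single sheet. Its model is periodic and locally finite.

**Lemma 2 (Cost per sheet).** *For each sheet there are matrices $F_c$ such that $|F_c\,d\bar x|^2$ equals (2) on $Q_c$ up to a factor $1+O(\eta)$. There is also a model on $\mathbb R^m\times[0,1]$ with the following properties.*

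*(a) For every $\bar x$, a chain of cost zero joins $(\bar x,0)$ to $(\bar x,1)$. For $\bar x,\bar x'\in Q_c$, a chain of cost $|F_c(\bar x-\bar x')|$ joins $(\bar x,0)$ to $(\bar x',0)$.*

*(b) Every point is joined at cost $O(\eta)$ to a boundary point at horizontal distance $O(\eta)$.*

*(c) Suppose $u:\mathbb R^m\to\mathbb R$ satisfies $|u(\bar x)-u(\bar x')|\le|F_c(\bar x-\bar x')|$ on every $Q_c$. Then some function on the slab equals $u$ on both faces and is 1-Lipschitz on each closed cell for the matrix of that cell.*

*(d) Each cell has $O(1)$ facets, and $O(\eta^{-1-(d-1)/s}L)$ cells meet any box of fixed size.*

Since there are $O(1/\eta)$ sheets in a bounded box, we obtain the main result.

**Theorem 1.** *Let $d\ge3$ and $s\ge3$ be integers, and let $g$ be a uniformly elliptic $C^s$ metric on $\mathbb R^d$. For small $\varepsilon$,*

$$K(g,\varepsilon)\le C\,\varepsilon^{-2-(d-1)/s}\,\big(\log(1/\varepsilon)\big)^{C}.$$

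*The cells can be taken to be simplices and the matrices positive definite. If $g$ is $C^\infty$, then $K(g,\varepsilon)\le\varepsilon^{-2-o(1)}$.*

The dimension enters the exponent only through $(d-1)/s$. A piecewise constant model thus benefits from every order of smoothness.

## 4 Optimality of the exponent

The construction relies on faces of codimension two, where three or more cells meet. With $K$ cells, most balls of radius much smaller than $K^{-1/2}$ meet no such face. The next lemma shows that in such a ball, one matrix must be nearly correct by itself in some direction.

**Lemma 3 (A nearly exact cell).** *Let $B$ be the open unit ball, with closure in the interior of the box of a model. Suppose that $B$ meets no face of codimension at least two, and that*

$$\big|\Delta_{\mathbf M}(x,x')-|x-x'|\big|\le\sigma\qquad\text{on }\bar B,$$

*with $\sigma>0$ small enough. Let $v$ be a unit vector parallel to a facet that meets $\frac1{20}B$. Then some $\partial C_j\cap B$ contains a unit segment whose direction $v'$ satisfies*

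$$|v'|_{M_j}\le1+C\sigma^{1/2},\qquad |v'-v|\le C\sigma^{1/4}.$$

For a concave length factor, a convex cell can be nearly exact in a given direction only on a small set. This gives the lower bound.

**Theorem 2.** *Let $d\ge6$, and let $g=\varphi^2I$ be smooth and uniformly elliptic, with $\varphi>0$. Suppose the Hessian of $\varphi$ is negative definite at an interior point of the unit cube. For small $\varepsilon$,*

$$K(g,\varepsilon)\ge c\,\varepsilon^{-2+8/(d+2)}.$$

**Corollary 1.** *Let $\alpha_d$ be the supremum, over uniformly elliptic $C^\infty$ metrics on $\mathbb R^d$, of $\limsup_{\varepsilon\to0}\log K(g,\varepsilon)/\log(1/\varepsilon)$. For $d\ge6$,*

$$2-\frac8{d+2}\le\alpha_d\le2 .$$

## 5 Conclusion

Constant matrices on convex cells, connected by shortest paths, approximate smooth Riemannian distances with an exponent that does not grow with the dimension. The best such exponent is two. The jumps between neighboring matrices, usually seen as a defect, are what the construction exploits.

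Several questions remain open. We do not determine $\alpha_d$ for a given $d$, and we do not improve on meshes for three-dimensional color spaces. We do not know whether a dimension-free exponent is possible with Voronoi cells, or with matrices of bounded condition number. Fitting such models to data is a further problem.

# Supplementary Material

## 1 Overview

Section 2 proves Lemmas 1 and 2 and Theorem 1. Section 3 proves Lemma 3 and Theorem 2. Auxiliary statements are labeled by letters. We use three classical facts.

- **Jackson's theorem.** A periodic $C^s$ function $\lambda$ is within $Cn^{-s}\|\lambda\|_{C^s}$ of a trigonometric polynomial of degree at most $n$ in each variable.
- **McShane's theorem.** A real Lipschitz function on a subset of a metric space extends with the same constant.
- **Steiner's formula.** For a convex set in the unit cube, the surface area of its $r$-neighborhood is a polynomial in $r$ whose coefficients are bounded in terms of $d$.

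## 2 Proof of the upper bound

### 2.1 Accuracy of the network

We first bound the weights from below. If $j$ is odd, then $\theta_j\in[\frac14,\frac34)$. If $j$ is even, a rising edge has $k$ even and $\tilde\theta_k\ge\frac12$, while a falling edge has $k$ odd and $\tilde\theta_k<\frac12$. Since $f''$ and $\tilde f''$ are bounded below by a positive constant, so are the weights (1). They are smooth functions of $G_x$, which proves the first sentence of Lemma 1.

Let $|q|_x$ be the norm dual to $G_x^{1/2}$. Slopes along edges are measured per unit of the first coordinate.

**Lemma A (Corrector).** *There is a continuous function $\chi(x,q,\gamma)$ of $x\in\mathbb R^d$, $q\in\mathbb R^2$ and $\gamma\in\Gamma$ such that $W(\gamma)=q\cdot\gamma+\chi(x,q,\gamma)$ has the following properties.*

*(i) Along each edge, the slopes of $W$ are at most $|q|_xw(x)$ in absolute value.*

*(ii) From every $\gamma$, there is a direction in $\Gamma$ along which $W$ decreases at exactly this rate.*

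*For bounded $q$ and $|\gamma|\le4N$, the function $\chi$ is bounded by $CL$ and is $CL$-Lipschitz in $(x,q)$.*

*Proof.* For $\phi:[0,1]\to\mathbb R$, define

$$D_0[\phi]=0,\qquad D_{j+1}[\phi]-D_j[\phi]=\phi(\theta_j)-\int_0^1\phi .$$

Define $\tilde D_k$ likewise from $\tilde\theta_k$. An interval of $O(N)$ integers splits into $O(L)$ aligned dyadic blocks of length at most $N$. On each block, the $b_j$ form a translated regular grid modulo one. Hence, for $|j|,|k|=O(N)$,

$$|D_j[\phi]|+|\tilde D_k[\phi]|\le CL\,\mathrm{Var}(\phi).\tag{3}$$

Put $n_-=f(0)=\tilde f(0)$ and $n_+=f(1)=\tilde f(1)$. Let $q_t$ and $\tilde q_t$ be the differentials of $G_x^{1/2}$ at $(1,2t-1)$ and at $(2t-1,1)$. The four arcs $\pm q_t,\pm\tilde q_t$ cover the dual unit circle, with $q_1=\tilde q_1$ and $q_0=-\tilde q_0$. By homogeneity,

$$f'(0)+\tilde f'(0)=q_0\cdot(-2,2)=-2n_-,\qquad f'(1)+\tilde f'(1)=q_1\cdot(2,2)=2n_+ .$$

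Thus (1) becomes $w^\pm=n_\mp\pm\frac12\big(f'(\theta_j)+\tilde f'(\tilde\theta_k)\big)$.

At a vertex $(j,k)$, set

$$\chi(q_t)=-\tfrac12D_j\big[|f'-f'(t)|\big]+\tfrac12\tilde D_k[\tilde f'],\qquad
\chi(\tilde q_t)=\tfrac12D_j[f']-\tfrac12\tilde D_k\big[|\tilde f'-\tilde f'(t)|\big].$$

These values are equal at $t=1$ and opposite at $t=0$. So they extend continuously to all $q$ by the rule $\chi(\lambda q)=\lambda\chi(q)$, $\lambda\in\mathbb R$.

Take $q=q_t$. We have $q_t\cdot(0,1)=\frac12f'(t)$ and $q_t\cdot(1,2t-1)=f(t)$. Therefore

$$\int_0^1|f'-f'(t)|=n_++n_--2f(t)+(2t-1)f'(t)=n_++n_--2\,q_t\cdot(1,0).$$

It follows that $W(j,k)$ is a function of $j$ plus a function of $k$, with increments

$$X_j=\tfrac12\big(n_++n_--|f'(\theta_j)-f'(t)|\big),\qquad Y_k=\tfrac12\big(f'(t)+\tilde f'(\tilde\theta_k)-n_++n_-\big).$$

From left to right, the increments along a rising and a falling edge are respectively

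$$X_j+Y_k=w^+-\big(f'(\theta_j)-f'(t)\big)_+,\qquad X_j-Y_k=w^--\big(f'(t)-f'(\theta_j)\big)_+ .$$

By (1), the subtracted terms are at most $2w^+$ and $2w^-$. So every increment lies in $[-w,w]$.

In each column, at least one of the two edge types has increment exactly $w$. Every vertex has edges of both types on its left and on its right. It therefore has an incident edge along which $W$ falls by $w$, and one along which $W$ rises by $w$. The same holds for $-q_t$ and, after exchanging the coordinates, for $\pm\tilde q_t$.

At fraction $\tau$ of the edge from a vertex $\gamma_0$ to a vertex $\gamma_1$, define

$$W=\min\{W(\gamma_0)+\tau|q|_xw,\ W(\gamma_1)+(1-\tau)|q|_xw\}.$$

This agrees with the vertex values and gives (i) and (ii).

Finally, $|f'(\theta)-f'(t)|=\operatorname{sign}(\theta-t)(f'(\theta)-f'(t))$. This function and its first derivatives in $x$ and $t$ have bounded variation in $\theta$. On each arc, $t$ is a Lipschitz function of $(x,q)$, by the lower bound on $f''$ and $\tilde f''$. The bounds on $\chi$ at vertices thus follow from (3), and the minimum formula transfers them to the edges. ∎

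*Proof of Lemma 1.* By periodicity, fix $x_0\in\mathcal N\cap[0,1]^d$ and let $u=\Delta_g(x_0,\cdot)$. Since $g$ is $C^3$, there is a constant $r_0>0$ such that, where $0<u\le r_0$, the function $u$ is $C^2$, $|du|_g=1$, $|\nabla^2u|\le C/u$ and $|x-x_0|\le1$.

Write $du=q\cdot d\xi+p\cdot(dy+A\,d\xi)$. Then $|q|^2+|p|^2=1$ in the norms dual to $G$ and $H$. On the network, put

$$U(x)=u(x)+\eta\,\chi\big(x,q(x),\xi/\eta\big).$$

Consider a motion inside a strip, at unit speed for (2). The rate of change of $U$ is

$$(\text{slope of }W)\,|\dot x_1|+p\cdot(\dot y+A\dot\xi)+O(\eta L/u),\tag{4}$$

where the error comes from the first two arguments of $\chi$.

By Lemma A(i) and Cauchy–Schwarz, the main part of (4) is at most one in absolute value. By (ii), it equals $-1$ for some motion: take the descending edge, $w|\dot x_1|=|q|$ and $\dot y+A\dot\xi=-H^{-1}p$.

Let $\rho$ be a large constant times $\eta L$. Where $\rho\le u\le r_0$, we then have:

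- $|U-u|\le\rho/8$;
- $U$ changes at rate at most $1+\rho/(4U)$;
- from every point, $U$ can be decreased at rate at least $1-\rho/(4U)$.

Let $u(x)\le r_0/4$. Any two points of $\mathcal N$ are joined in $\mathcal N$ by a path whose length is comparable to their Euclidean distance. So we may assume $u(x)\ge3\rho$.

*Lower bound.* A path from $x_0$ to $x$ contains a subpath in $\{\rho\le u\le r_0\}$ on which $U$ goes from $2\rho$ to $U(x)$. On this subpath, $U-\rho\log U$ changes at rate at most one. Hence $\Delta_{\mathcal N}(x_0,x)\ge u(x)-C\rho L$.

*Upper bound.* Let $\Psi(t)=t+\rho\log(2t/\rho)$. Maximize $\Delta_{\mathcal N}(x_0,\cdot)-\Psi(U)$ over the compact subset of $\mathcal N$ where $\rho\le u\le r_0$ and $U\le r_0/2$.

Suppose $u>\rho$ at the maximum. A short descending motion stays in the set. It decreases $\Psi(U)$ at rate at least $(1+\rho/U)(1-\rho/(4U))>1$, and the distance at rate at most one. This contradicts maximality.

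So $u=\rho$ at the maximum, whose value is then at most $C\rho$. Hence $\Delta_{\mathcal N}(x_0,x)\le u(x)+C\rho L$.

For general pairs, cut a $g$-geodesic into $O(1+|x-x'|)$ short pieces and move their endpoints by $O(\eta)$ onto $\mathcal N$. This gives the upper bound. Cutting a nearly shortest path of $\mathcal N$ into short pieces gives the lower bound. ∎

### 2.2 Cost per sheet

**Definition A (Ridge map).** A *ridge map* of $\mathbb R^m$ is a map

$$R(\bar x)=\bar x+\beta(e\cdot\bar x)\,v,$$

where $e\in\mathbb Z^m\setminus\{0\}$, $v\in\mathbb R^m$, and $\beta$ is continuous, piecewise affine and 1-periodic, with $|\beta|\le1$. We require either that $e\cdot v=0$, or that $e\cdot v=1$ and $t+\beta(t)$ is nondecreasing. The *size* of $R$ is $|e|$ times the number of pieces of $\beta$ per period. Its *displacement* is $|v|\max|\beta|$.

The inverse of an invertible ridge map is a ridge map with the same size and displacement.

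**Lemma B (Transport layer).** *For every ridge map $R$ there is a continuous, piecewise affine map $\psi:\mathbb R^m\times[0,1]\to\mathbb R^m$ with $\psi(\cdot,0)=\mathrm{id}$ and $\psi(\cdot,1)=R$, such that:*

- *each point $(\bar x,z)$ is joined to $(\psi(\bar x,z),0)$ by a polygonal path on which $\psi$ is constant;*
- *$|\psi(\bar x,z)-\bar x|$ is at most the displacement of $R$;*
- *the pieces are convex with $O(1)$ facets, and $O(\text{size of }R)$ of them meet any box of fixed size.*

*Proof.* Suppose $e\cdot v=0$, and put $\beta_*=\max|\beta|$. Take

$$\psi(\bar x,z)=\bar x+\operatorname{median}\{-\beta_*z,\ \beta(e\cdot\bar x),\ \beta_*z\}\,v .$$

Moving along $v$ does not change $e\cdot\bar x$. So we can lower $z$ to zero while moving along $v$ to keep $\psi$ constant.

Suppose $e\cdot v=1$. Let $t_i$ be the breakpoints of $\beta$, and put $t_i'=t_i+\beta(t_i)$. The trapezoids with corners $(t_i',0)$, $(t_{i+1}',0)$, $(t_{i+1},1)$, $(t_i,1)$ tile $\mathbb R\times[0,1]$. Cut each along a diagonal, unless it is already a triangle.

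Let $T$ be affine on each triangle, with value $t_i'$ at $(t_i',0)$ and at $(t_i,1)$. Every point is joined to the bottom within its level set of $T$. Take

$$\psi(\bar x,z)=\bar x+\big(T(e\cdot\bar x,z)-e\cdot\bar x\big)v,$$

and follow that level set while keeping $\bar x-(e\cdot\bar x)v$ fixed.

In both cases, each piece of $\beta$ gives $O(1)$ prisms over polygons in the variables $(e\cdot\bar x,z)$. The displacement bound follows from the formulas. ∎

With the matrices $\Lambda^2(D\psi)^TD\psi$, the paths of Lemma B cost nothing. Moreover, if $U$ is $\Lambda$-Lipschitz on the bottom face, then $U\circ\psi$ is 1-Lipschitz on every cell.

**Lemma C (Applying all the matrices at once).** *For $c_1\in\eta\mathbb Z$, let $S(c_1,y)$ be symmetric $m\times m$ matrices. Assume they are 1-periodic in all variables, uniformly elliptic, and bounded in $C^s$ as functions of $y$. Then there are matrices $F_c$ with $F_c^TF_c=S(c)+O(\eta)$, and a composition $\Phi$ of invertible ridge maps, such that*

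$$\Phi(c+h)=c+F_ch\qquad\text{for all }c\in\eta\mathbb Z^m\text{ and all small }h.$$

*The ridge maps have total size $O(\eta^{-1-(d-1)/s}L)$ and total displacement at most $\eta$.*

*Proof.* Say that a periodic matrix field $(Z_c)$ has *price* $P$ if some composition of invertible ridge maps equals $c+h\mapsto c+Z_ch$ near every $c$, with total size at most $P$ and arbitrarily small total displacement. Prices add under products.

*Step 1: ridge fields.* Let $\lambda$ be 1-periodic. Assume $e\cdot v=0$, or else $e\cdot v=1$ and $\lambda>-1$. Then $I+\lambda(e\cdot c)\,ve^T$ has price $O(|e|/\eta)$. To see this, take $\beta(t)=\lambda(t_0)(t-t_0)$ on a tiny interval around each $t_0\in\eta\mathbb Z$, and interpolate linearly.

A constant matrix with positive determinant is a product of $O(1)$ elementary shears and positive coordinate scalings. It therefore has price $O(1/\eta)$.

*Step 2: a switch.* Suppose in addition that $e_1=0$, and let $J\subseteq\eta\mathbb Z$ be 1-periodic. We show that $I+\mathbf 1_J(c_1)\lambda(e\cdot c)\,ve^T$ also has price $O(|e|/\eta)$.

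Choose $v'$ with $v_1'=0$ and $e\cdot v'=1$, and a tiny $\mu>0$. Let $R_0(\bar x)=\bar x+\beta_0(x_1)v'$, where $\beta_0=\mu$ near $J$ and $\beta_0=0$ near the rest of $\eta\mathbb Z$.

Let $R(\bar x)=\bar x+\beta(e\cdot\bar x)v$. Here $\beta$ vanishes near each $t_0\in\eta\mathbb Z$ and equals $\lambda(t_0)(t-t_0-\mu)$ near $t_0+\mu$. We take these neighborhoods much shorter than $\mu$ and interpolate linearly. Then $R_0^{-1}RR_0$ realizes the field.

*Step 3: matrix units.* Let $E_{il}$ be a matrix unit. Since $m\ge2$, there is a matrix $Z$ with positive determinant whose $l$-th row is $e$. If $v$ is the $i$-th column of $Z^{-1}$, then $e\cdot v=\delta_{il}$ and $E_{il}=Z\,ve^TZ^{-1}$.

For real $t$, the matrix $\exp(tE_{il})$ equals $I+tE_{il}$ if $i\ne l$, and $I+(\exp(t)-1)E_{ii}$ if $i=l$. By Steps 1 and 2, for every real periodic $\lambda$ the field

$$\exp\big(\mathbf 1_J(c_1)\,\lambda(e\cdot c)\,E_{il}\big)\tag{5}$$

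has price $O(|e|/\eta)$. By Step 1 alone, $\exp(\lambda(c_1)E_{il})$ has price $O(1/\eta)$.

*Step 4: expansion.* The Cholesky factor of $S$ can be written, in a fixed order, as $\prod_{i\le l}\exp(\lambda_{il}E_{il})$. The $\lambda_{il}$ are smooth functions of $S$, so they are bounded in $C^s$ as functions of $y$.

Let $n=\lceil\eta^{-1/s}\rceil$. By Jackson's theorem, each $\lambda_{il}(c_1,\cdot)$ is within $O(\eta)$ of a real trigonometric polynomial of degree $n$ in $y$. Its coefficients are bounded and periodic in $c_1$.

Round the positive and negative parts of these coefficients to $O(L)$ binary digits, with total error $O(\eta)$. The result is a function of $c_1$ plus $O(n^{d-2}L)$ terms $\mathbf 1_J(c_1)\lambda(e\cdot c)$, where $e_1=0$ and $0<|e|\le Cn$.

For fixed $i,l$, the corresponding fields (5) commute, so their exponents add. Multiplying them gives $F_c$, at total price $O(n^{d-1}L/\eta)$. ∎

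*Proof of Lemma 2.* Let $S(c_1,y)$ be the matrix of (2) at $(c_1,y)$, taken from the strip to the right of $c_1$. Lemma C gives $F_c$ and $\Phi=R_p\circ\dots\circ R_1$. Since (2) is Lipschitz on each strip, $F_c$ has the required accuracy on $Q_c$.

Choose $\kappa>0$ so small that $\Phi$ is affine on every *island* $c+[0,\kappa\eta]^m$. We also take $\kappa$ smaller than a suitable constant. Call the intervals $[t_0,t_0+\kappa\eta]$, $t_0\in\eta\mathbb Z$, *windows*, and the intervals between them *gaps*. Let $\omega:\mathbb R\to\mathbb R$ be the continuous nondecreasing function that maps each window affinely onto $[t_0,t_0+\eta]$ and is constant on the gaps.

Stack the following layers from bottom to top, each with its own vertical coordinate $z\in[0,1]$. The constant $C_0$ and then the number $\Lambda$ will be chosen large.

1. For $i=1,\dots,m$, the transport layer of the ridge map that replaces $\bar x_i$ by $\omega(\bar x_i)$.
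2. For $i=1,\dots,m$, a *toll layer*. Its metric is $\Lambda^2|d\bar x|^2$ where $\bar x_i$ is in a window, and $\Lambda^2|d\bar x|^2+(C_0\eta)^2dz^2$ where it is in a gap.
3. The transport layers of $R_1^{-1},\dots,R_p^{-1}$.
4. One *measuring layer*, with metric $\kappa^{-2}|d\bar x|^2$.
5. The mirror image of layers 1–3.

Transport layers carry the matrices $\Lambda^2(D\psi)^TD\psi$. Rescale the total height to one, transforming the matrices accordingly. Property (d) follows from Lemmas B and C.

A bottom point $\bar x\in Q_c$ rises at no cost to the island point $c+\kappa(\bar x-c)$. It crosses the toll layers through windows, and reaches the measuring layer at

$$\iota_c(\bar x)=c+\kappa F_c(\bar x-c).$$

There it can move to $\iota_c(\bar x')$ at cost $|F_c(\bar x'-\bar x)|$, or continue upward at no cost. This proves (a).

Any point of the lower half can descend to the bottom, paying at most $m$ tolls and moving horizontally by $O(\eta)$. With the mirror statement, this proves (b).

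For (c), note that $u$ is $C$-Lipschitz in the Euclidean sense. Define $U^*(\iota_c(\bar x))=u(\bar x)$ for $\bar x\in Q_c$. On each set $\iota_c(Q_c)$, this function is $\kappa^{-1}$-Lipschitz by hypothesis. For $c\ne c'$, the two sets are at distance at least $|c-c'|/2$, while the values differ by at most $C|c-c'|$. So $U^*$ is $\kappa^{-1}$-Lipschitz on the union.

Extend $U^*$ by McShane's theorem, and clamp it between $u-C\eta$ and $u+C\eta$. For $C$ large, this changes neither the prescribed values nor the Lipschitz bound. Use $U^*$ in the measuring layer.

Propagate $U^*$ downward through layers 3, and $u$ upward through layers 1, keeping the functions constant on the fibers of each $\psi$. On the two sides of the toll layers we obtain

$$U^+=U^*\circ\Phi,\qquad U^-(\bar x)=u\big(\omega(\bar x_1),\dots,\omega(\bar x_m)\big).$$

The difference $V_0=U^+-U^-$ is $O(\eta)$ and vanishes on the islands.

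Let $V_i$ be obtained from $V_{i-1}$ by affine interpolation across the gaps in the variable $\bar x_i$. Then $V_m$ depends only on the values of $V_0$ on the islands, so $V_m=0$. Each difference $V_{i-1}-V_i$ is $O(\eta)$ and vanishes when $\bar x_i$ is in a window. In toll layer $i$, use the function

$$U^+-(1-z)V_{i-1}-zV_i .$$

These functions match at the interfaces and connect $U^-$ to $U^+$. Their vertical derivative is zero in windows and $O(\eta)$ in gaps, and this fixes $C_0$. The horizontal Lipschitz constants, in the toll layers and on the faces of the transport layers, are bounded independently of $u$. A large enough $\Lambda$ therefore gives (c). ∎

### 2.3 Proof of Theorem 1

Place the model of Lemma 2 for sheet $k$ in the slab $(k+\frac14)\eta\le x_d\le(k+\frac34)\eta$.

Between slabs $k$ and $k+1$, cut the $\xi$-plane into rectangles along the lines $x_1\in\eta\mathbb Z$, and cut each rectangle along a diagonal. Let $\zeta(\xi)$ be affine on each triangle, equal to $\zeta_k(x_1)$ at the lower corners and to $\zeta_{k+1}(x_1)$ at the upper ones. Put $\Pi(x)=(\bar x,\zeta(\xi))$. Give the prisms over these triangles the matrices $\Lambda_0^2(D\Pi)^TD\Pi$, where $\Lambda_0$ is a large constant.

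The map $\Pi$ moves points by $O(\eta)$ and sends both faces of slab $k$ onto sheet $k$. Where two sheets touch, $\Pi$ is constant on the vertical segment between their slabs, so that segment costs nothing.

Let $\Delta_F$ be the path distance on $\mathcal N$ defined by the norms $|F_c\,d\bar x|$. Then $\Delta_F=(1+O(\eta))\Delta_{\mathcal N}$. We claim that for $x,x'$ on faces of slabs,

$$\Delta_{\mathbf M}(x,x')=\Delta_F(\Pi x,\Pi x').\tag{6}$$

Every polygonal path in $\mathcal N$ lifts to a chain of the same cost, by Lemma 2(a) and the free vertical segments. This gives one inequality.

For the other, let $u=\Delta_F(\Pi x,\cdot)$. It is Lipschitz for the Euclidean distance on $\mathcal N$, so it extends to a $\Lambda_0$-Lipschitz function on $\mathbb R^d$. Use $u\circ\Pi$ between the slabs, and the extensions of Lemma 2(c) inside them. The resulting function is 1-Lipschitz on every closed cell. Hence every chain from $x$ to $x'$ costs at least $u(\Pi x')$, which proves (6).

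By Lemma 2(b) and the definition of $\Pi$, every point is joined at cost $O(\eta)$ to a point of a slab face at Euclidean distance $O(\eta)$. With (6) and Lemma 1, this gives, for all $x,x'\in\mathbb R^d$,

$$|\Delta_{\mathbf M}(x,x')-\Delta_g(x,x')|\le C\eta L^2(1+|x-x'|).$$

In particular, nearly optimal chains between points of the cube stay in the interior of a fixed box $\Omega$, to which we restrict the model. The box meets $O(1/\eta)$ slabs and $O(\eta^{-2})$ connecting prisms. It therefore meets $O(\eta^{-2-(d-1)/s}L)$ cells, each of which splits into $O(1)$ simplices inside $\Omega$. Taking $\eta$ to be a small multiple of $\varepsilon/\log^2(1/\varepsilon)$ gives error $\varepsilon/2$ and the stated count.

Finally, replace each $M_j$ by $M_j+\delta I$. As $\delta\downarrow0$, the distances decrease to $\Delta_{\mathbf M}$, uniformly by Dini's theorem. So the matrices can be taken positive definite. For $C^\infty$ metrics, let $s$ be arbitrarily large. ∎

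## 3 Proof of the lower bound

### 3.1 Most small balls meet no face of codimension two

**Lemma D.** *Let $0<r<1$. The centers of the open $r$-balls that lie in the unit cube and meet a face of codimension at least two form a set of volume at most $CKr^2$.*

*Proof.* Call a point of a cell *sharp* if its normal cone contains two unit vectors at angle $\pi/3$.

A ball as in the statement contains a generic point of a face of codimension two. Near that point, the cells are wedges around a common $(d-2)$-plane. Their angles are at most $\pi$ and sum to $2\pi$, and one is less than $\pi$. So there are at least three wedges, and one has angle at most $2\pi/3$. The ball thus contains a sharp point.

It remains to show that the $r$-neighborhood of the sharp points of one cell, intersected with the cube, has volume $O(r^2)$. Let $\delta$ be the distance to this convex set, and let $\Sigma=\{r<\delta<3r\}$. The function $\delta$ is convex, and $\nabla\delta$ is $(C/r)$-Lipschitz on $\Sigma$. We have

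$$\int_\Sigma\|\nabla^2\delta\|\le\int_\Sigma\operatorname{tr}\nabla^2\delta=\operatorname{area}\{\delta=3r\}-\operatorname{area}\{\delta=r\}\le Cr.\tag{7}$$

The three steps use convexity, the divergence theorem and Steiner's formula.

At a sharp point $p$, let $\nu$ run over an arc of unit normals of angle $\pi/3$. On the curve $p+2r\nu$, we have $\delta=2r$ and $\nabla\delta=\nu$. Every translate of this curve by at most a small multiple of $r$ stays in $\Sigma$, and $\nabla\delta$ changes by at least $\frac12$ along it. Averaging over these translates gives

$$\int_{\Sigma\cap B(p,3r)}\|\nabla^2\delta\|\ge cr^{d-1}.$$

By (7), a $6r$-separated set of sharp points has $O(r^{2-d})$ elements. The volume bound follows. ∎

### 3.2 Proof of Lemma 3

A facet that meets $B$ contains the whole section of $B$ by its hyperplane, since its relative boundary avoids $B$. Two distinct such discs cannot meet, because one would enter the interior of a cell bounded by the other. The discs therefore cut $B$ into chambers $C_j\cap B$ whose adjacency graph is a tree.

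Let $H_0$ be the hyperplane of the given facet, and take $x_0\in H_0\cap\frac1{20}B$. We consider only chambers that meet $\frac14B$. Each has a *parent* hyperplane $H_j$, which bounds it on the side of $H_0$ in the tree and may equal $H_0$. By convexity, all its ancestors also meet $\frac14B$. In particular, $H_j\cap B$ contains unit segments in all its directions, so

$$|v'|_{M_j}\ge1-\sigma\qquad\text{for every unit }v'\text{ parallel to }H_j.\tag{8}$$

The $M_j$-orthogonal projection $P_j$ onto $H_j$ is thus well defined. We write $P_j$ for its linear part as well. On $C_j$, the quantity $|x-P_jx|_{M_j}$ equals an affine function $\ell_j(x)$.

*Descents.* The *descent* of $x\in C_j\cap B$ applies $P_j$, then the projection of the parent chamber, and so on until $H_0$ is reached. Let $a(x)$ be its endpoint, and let $b(x)$ be the sum of the successive values of the functions $\ell_i$. Both $a$ and $b$ are continuous, and affine on each chamber. On $H_0$, we have $a(x)=x$ and $b(x)=0$.

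Call $x$ *valid* if its descent stays in $B$. In that case the descent is a chain of cost $b(x)\ge0$, and all its points are within $b(x)+\sigma$ of $x$. By continuity, validity persists along any path in $\frac12B$ on which $b\le\frac14$. Put $\tau=5\sqrt\sigma$.

*Step 1.* Suppose $H_j\cap\frac14B$ contains a valid point with $b\le\tau$. Let $v'$ be a unit vector parallel to $H_j$. Move from that point by $\frac14$ along wh.ichever of $\pm v'$ does not increase $b$. The whole segment is valid, so on it $0\le b\le\tau$ and $|a(x)-x|\le2\tau$. Therefore

$$|\partial_{v'}b|\le4\tau,\qquad|\partial_{v'}a-v'|\le16\tau.\tag{9}$$

On the chamber, $a=a\circ P_j$ and $b=b\circ P_j+\ell_j$. By (8) and (9), a displacement $h$ changes $b$ by at most $4\tau|P_jh|+|h|_{M_j}\le2|h|_{M_j}$.

*Step 2.* A chain that starts on $H_0\cap\frac18B$ and costs less than $\tau/2$ consists of valid points with $b<\tau$.

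Indeed, the chain stays in $\frac14B$. Suppose it has a first point with $b=\tau$. Up to that point it is valid, and it has touched the parent hyperplane of each chamber it has used. Step 1 then bounds $b$ by twice the cost, which is less than $\tau$. This is a contradiction.

*Step 3.* Take a chain from $x_0$ to $x_0+v/20$ of cost at most $\frac1{20}+2\sigma$. For each of its points, the Euclidean distances to the two endpoints sum to at most $\frac1{20}+4\sigma$. So the point lies within $\sqrt\sigma$ of the segment between the endpoints. By Step 2, it is valid and has $b<\tau$. Hence (9) holds in every chamber used by the chain.

The increments of $v\cdot a$ along the chain sum to $\frac1{20}$. Some segment therefore has a positive increment that is at least $1-40\sigma$ times its cost. Let $h$ be its displacement and $C_j$ its cell. Write $P_jh=tv'$, with $t>0$ and $|v'|=1$. Then

$$(1-40\sigma)\,t\,|v'|_{M_j}\le(1-40\sigma)|h|_{M_j}\le t\,(v\cdot v'+16\tau).$$

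The first inequality holds because $P_j$ is orthogonal, and the second by (9). So $|v'|_{M_j}\le v\cdot v'+C\sqrt\sigma$. Together with (8), this gives both bounds of the lemma. The required segment lies in $H_j\cap B$. ∎

### 3.3 Proof of Theorem 2

Take a model with $K$ cells and error at most $\varepsilon$. Fix a closed ball $B_0$, inside the open cube, on which $\varphi$ is strongly concave. Put

$$\sigma=\varepsilon^{4/(d+2)},\qquad r=\sigma^{(d-2)/4}.$$

Then $\varepsilon/r=\sigma$, and $r\le\sigma$ because $d\ge6$.

For $x\in B_0$, the distance $\Delta_g$ on $\bar B(x,r)$ equals $\varphi(x)$ times the Euclidean distance, up to $O(r^2)$. Divide lengths by $r$ and distances by $r\varphi(x)$. The model is then within $C\sigma$ of the Euclidean distance on the unit ball.

We first record a consequence of convexity. Suppose one cell $C_j$ contains segments of length $r/100$ in both $B(x,r)$ and $B(x',r)$, where $x,x'\in B_0$. Suppose their unit directions $v',v''$ satisfy, for some small $\tau\ge\sigma$,

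$$|v'|_{M_j}\le\varphi(x)+C\tau,\qquad|v''|_{M_j}\le\varphi(x')+C\tau,\qquad|v'-v''|\le C\sqrt\tau.$$

The average of the two segments also lies in $C_j$, within $r$ of $(x+x')/2$. Its length is at least $(1-C\tau)r/100$. Its cost is at most the average of the two costs, and at least the $g$-distance between its endpoints minus $\varepsilon$. Hence

$$\varphi\Big(\frac{x+x'}2\Big)\le\frac{\varphi(x)+\varphi(x')}2+C\tau .$$

Strong concavity now gives

$$|x-x'|\le C\sqrt\tau.\tag{10}$$

We divide the centers $x\in B_0$ into three classes.

*The ball $B(x,r)$ meets a face of codimension at least two.* By Lemma D, these centers have volume $O(Kr^2)$.

*The ball $B(x,r/20)$ lies in one cell $C_j$.* Let $v$ be the first coordinate vector. Nearly optimal chains from $x$ to $x+rv/100$ stay in this ball, so $|v|_{M_j}\le\varphi(x)+C\sigma$. By (10) with $\tau=\sigma$, the centers belonging to one cell have volume $O(\sigma^{d/2})$. This is $O(r^2)$.

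*All other centers.* Here a facet meets $B(x,r/20)$. Choose a unit vector $v$ parallel to this facet and lying in the plane of the first two coordinates. Lemma 3 supplies a cell and a segment.

Divide the unit circle of that plane into $O(\sigma^{-1/4})$ arcs of length at most $\sigma^{1/4}$. Group the centers by their cell and by the arc containing $v$. By (10) with $\tau=\sqrt\sigma$, each group has diameter $O(\sigma^{1/4})$. It also lies within $r$ of the boundary of a convex set, so its volume is $O(r\sigma^{(d-1)/4})$. The total volume of this class is

$$O\big(K\sigma^{-1/4}\,r\,\sigma^{(d-1)/4}\big)=O(Kr^2).$$

The three classes cover $B_0$. Therefore $Kr^2\ge c$, that is, $K\ge c\,\varepsilon^{-2+8/(d+2)}$. ∎

Corollary 1 follows from Theorems 1 and 2.
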